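\documentclass[12pt, a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}

\newcommand\X{\mathbf x}
\newcommand\e{{\mathbb E}}
\newcommand\var{{\rm Var}}
\newcommand\tr{{\mathrm{tr}}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\Large Variance inequalities for quadratic forms\\ on subsystems of orthonormal systems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many of $N$ bounded orthonormal random variables can be kept so that the variance inequality for quadratic forms holds with a constant $K$. For linear forms, Bourgain's answer is $\sqrt N$. We show that for quadratic forms the answer is $N^{1/2-\Theta(1/K)}$, and that the best constant on $\sqrt N$ variables has order $\log N/\log\log N$. More generally, we find the order of the best constant for every size of the subsystem and every degree of the form. Yaskov's weak dependence condition can be guaranteed only on $N^{1/7+o(1)}$ variables. We give applications to subsequences and to random matrices.
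\end{abstract}

\section{Introduction}
Let $\X$ be a vector of centred orthonormal random variables. Many properties of independent variables extend to $\X$ once we know that
\begin{align}
\e(\X^\top a)^4&\leqslant K(a^\top a)^2&&\text{for all vectors }a,\label{lin}\\
\var(\X^\top A\X)&\leqslant K\,\tr(AA^\top)&&\text{for all matrices $A$ with zero diagonal.}\label{quad}
\end{align}
The first bound is the $\Lambda(4)$ property from the theory of orthogonal series. The second is used in spectral estimation and for sample covariance matrices. For bounded variables it implies the first, with another constant. Koml\'os and R\'ev\'esz \cite{KR} and Gaposhkin \cite{G} derived \eqref{lin} from the decay of fourth mixed moments. Yaskov \cite{Y} showed that one condition of this kind gives both inequalities with the same constant.

For \eqref{lin}, no condition is needed if variables may be discarded. By a theorem of Bourgain \cite{B} (see also Talagrand \cite{Ta}), any $N$ uniformly bounded orthonormal variables contain $\sqrt N$ that satisfy \eqref{lin} with $K$ independent of $N$, and the order $\sqrt N$ is optimal. The known results on \eqref{quad} concern characters, where it amounts to a bound on the number of representations of a frequency by two selected ones. Koml\'os, Sulyok, and Szemer\'edi \cite{KSS} found a Sidon subset of size $c\sqrt N$ in every set of $N$ integers, so the analogue of Bourgain's theorem for \eqref{quad} is true for trigonometric systems. On a given set of characters, \eqref{lin} does not imply \eqref{quad} (see Lewko and Lewko \cite{LL} and the references there). We know of no work on selection for \eqref{quad} in general systems.

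Here we ask how large a subsystem of an arbitrary bounded orthonormal system can be made to satisfy \eqref{quad}, and how large a subsystem can be made to satisfy the hypothesis of \cite{Y}. It turns out that Bourgain's theorem fails for quadratic forms. There are systems in which every subsystem is, up to a constant factor, as bad as a random part of the Walsh system.

Our upper bound on $K$ is a short application of the matrix Chernoff inequality (Rudelson \cite{Ru}, Tropp \cite{T}). The main work is in the lower bound. It rests on a counting argument of the type introduced by Kleitman and Winston \cite{KW}, applied to Sidon and $B_h$ sets in \cite{KLRS,DKLRS}, and developed into the container method in \cite{BMS,ST,BS}. We need to allow up to $\log N$ representations with no logarithmic loss, and we give a direct argument for this. It uses a quadratic potential, as in Blackwell's approachability theorem \cite{Bl}.

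Section 2 states the main results and Section 3 gives two applications. The proofs are collected in Section 4.

\section{Main results}
Let $N\geqslant3$ and let $X_1,\ldots,X_N$ be real centred orthonormal random variables with $|X_k|\leqslant M$. Put $[N]=\{1,\ldots,N\}$ and $X_I=\prod_{i\in I}X_i$. For $S\subset[N]$ and $d\geqslant1$, let $K_d(S)$ be the least $K\geqslant0$ such that
\[\e\Big(\sum_{I\subset S,\,|I|=d}a_IX_I\Big)^2\leqslant K\sum_{I\subset S,\,|I|=d}a_I^2\quad\text{for all real }a_I.\]
The best constant in \eqref{quad} for $\X_S=(X_k)_{k\in S}$ is $2K_2(S)$. For $2\leqslant d\leqslant p\leqslant N$, define
\[\kappa_d(N,p)=\frac{p^d}{N}+\frac{\log N}{\log\big(2+p^{-d}N\log N\big)}.\]

\begin{theorem}\label{up}
For each $d\geqslant2$ there is $C_d>0$ such that, for every system as above and $d\leqslant p\leqslant N$, a uniformly chosen $p$-element set $S\subset[N]$ satisfies
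\[\e K_d(S)\leqslant C_dM^{2d-2}\kappa_d(N,p).\]
\end{theorem}

In the worst case, no other choice of $S$ does better.

\begin{theorem}\label{low}
For each $d\geqslant2$ there is $c_d>0$ with the following property. For every $N$ there are centred orthonormal variables $X_1,\ldots,X_N$ with values $\pm1$ such that
\[K_d(S)\geqslant c_d\,\kappa_d(N,|S|)\quad\text{for all }S\subset[N]\text{ with }|S|\geqslant d.\]
\end{theorem}

Bourgain's theorem gives a $\Lambda(2d)$ subsystem of size $N^{1/d}$. For forms of degree $d$ the situation is as follows.

\begin{corollary}\label{cor}
Fix $d\geqslant2$ and $M\geqslant1$, and let $N\to\infty$.

$(a)$ The least value of $K_d(S)$ that can be guaranteed with $|S|=\lceil N^{1/d}\rceil$ has exact order $\log N/\log\log N$.

$(b)$ For each sufficiently large fixed $K$, the largest size of a set with $K_d(S)\leqslant K$ that can be guaranteed lies between $N^{1/d-C/K}$ and $N^{1/d-c/K}$, where $c,C>0$ depend only on $d$ and $M$.
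\end{corollary}

The next two examples explain the form of these results.

\noindent{\bf Example 1.} Let the $X_k$ be the $N=4^m-1$ nontrivial characters of $\mathbb F_{2^m}\times\mathbb F_{2^m}$. The points $(x,x^3)$, $x\ne0$, have distinct pairwise sums, so they give a set $S$ of size $2^m-1$ with $K_2(S)=1$. Thus the Walsh system does not prove Theorem \ref{low}. We will use a mixture of boundedly many relabelled Walsh systems.

\noindent{\bf Example 2.} Boundedness cannot be replaced by bounded fourth moments. Let $\eps_1,\ldots,\eps_N$ be independent symmetric signs with average $\bar\eps$. On an independent event of probability $N^{-2}$, put $X_k=\sqrt N\eps_1$ for all $k$. Off this event, put $X_k=(\eps_k-\bar\eps)/\sqrt{1-N^{-2}}$. These variables are centred and orthonormal, and $\e X_k^4\leqslant19$. Taking all $a_I=1$ gives $K_2(S)\geqslant\binom{|S|}2$ for every $S$.

We turn to the hypothesis of \cite{Y}. For a subsystem $(Y_1,\ldots,Y_p)$ of $(X_k)$, listed in any order, it says that
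\begin{equation}\label{phi}
|\e Y_iY_jY_kY_l|\leqslant\min\{\varphi_{j-i},\varphi_{k-j},\varphi_{l-k}\},\qquad i<j<k<l,
\end{equation}
with $\varphi_1\geqslant\varphi_2\geqslant\ldots\geqslant0$. Let $\Phi_1$ be the least possible value of $\sum_kk\varphi_k$. Theorem 2.1 of \cite{Y} gives \eqref{lin} and \eqref{quad} with $K=C(M^2+\Phi_1)$.

\begin{theorem}\label{hyp}
$(a)$ If $M^6p^7\leqslant N$, then every system as above has a subsystem of size $p$ with $\Phi_1\leqslant1$.

$(b)$ For $0<\eps<1/10$ and all large $N$, there is a system with $M=\sqrt2$ in which every ordered subsystem of size at least $N^{1/7+\eps}$ has $\Phi_1\geqslant N^\eps$.
\end{theorem}

\begin{remark}
With bounded constants, the first inequality of \cite[Theorem 2.1]{Y}, its second inequality, and its hypothesis can therefore be guaranteed on $N^{1/2}$, $N^{1/2-\Theta(1/K)}$, and $N^{1/7+o(1)}$ variables, respectively. We do not determine the constant hidden in $\Theta(1/K)$ or the factor $N^{o(1)}$.
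\end{remark}

\section{Applications}
The first application concerns infinite sequences. Erd\H os and R\'enyi \cite{ER} constructed, for each $\eps>0$, integers $k_j=O(j^{2+\eps})$ whose pairwise sums have bounded multiplicity. The same growth is attainable for \eqref{quad} in any bounded orthonormal sequence, and in this generality it is optimal. Call a subsequence $(X_{k_j})$ \emph{admissible} if $(X_{k_1},\ldots,X_{k_p})$ satisfies \eqref{quad} with $K$ independent of $p$.

\begin{theorem}\label{seq}
$(a)$ For every $\eps>0$, each uniformly bounded centred orthonormal sequence has an admissible subsequence with $k_j=O(j^{2+\eps})$.

$(b)$ There is a centred orthonormal sequence with values $\pm1$ in which every admissible subsequence satisfies $k_j\geqslant j^{2+\eps}$ for some $\eps>0$ and all large $j$.
\end{theorem}

The second application is to sample covariance matrices. Here $K$ may grow, so far more variables can be kept. Let $p=p(n)$ and $N=N(n)$. For each $n$, take $N$ pairwise independent symmetric signs. For $|S|=p$, let $\mathbf Y_S$ be the $p\times n$ matrix whose columns are independent copies of $\X_S$.

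\begin{theorem}\label{rm}
Let $p/n\to c>0$ and $p=o(N)$. One can exclude a vanishing fraction of the $p$-element subsets of $[N]$ so that, for any choice $S=S(n)$ among the others, the empirical spectral distribution of $n^{-1}\mathbf Y_S\mathbf Y_S^\top$ converges almost surely to the Marchenko--Pastur law with ratio $c$.
\end{theorem}

The condition $p=o(N)$ is needed. For the system of Example 1 and $n=p\asymp N$, a positive fraction of the columns are repetitions. This creates an atom at zero for every $S$.

\section{Proofs}
For $u\in L_2$, let $u\otimes u$ be the operator $f\mapsto(\e fu)u$. By duality,
\[K_d(S)=\Big\|\sum_{I\subset S,\,|I|=d}X_I\otimes X_I\Big\|.\]
Bessel's inequality gives, for bounded $u$,
\begin{equation}\label{bes}
\Big\|\sum_k(uX_k)\otimes(uX_k)\Big\|\leqslant\|u\|_\infty^2.
\end{equation}
We use the matrix Chernoff bound \cite[Lemmas 3.4 and 5.8]{T}. Let $Z$ be a finite sum of independent positive semi-definite matrices of size at most $D$ and norm at most $R$, and let $\|\e Z\|\leqslant\mu$. Then $\e e^{\theta\|Z\|/R}\leqslant De^{(e^\theta-1)\mu/R}$ for $\theta>0$. Since $x_+\leqslant e^x$, it follows that
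\begin{equation}\label{ch}
\e\Big(\|Z\|-\frac{(e^\theta-1)\mu+R\log D}{\theta}\Big)_+\leqslant\frac R\theta.
\end{equation}

\noindent{\bf Proof of Theorem \ref{up}.} Let $S$ now contain each index independently with probability $\delta=p/N$. Then $|S|\geqslant p$ with probability at least $1/2$, and $K_d$ increases with the set. So it suffices to prove that $m_d=M^{2-2d}\e K_d(S)$ is at most $C_d\kappa_d(N,p)$. Clearly, $m_1\leqslant1$.

Split $S$ into $S'$ and $S''$ by fair coin tosses. A given $d$-element subset of $S$ has exactly one element in $S''$ with probability $d2^{-d}$. By Jensen's inequality,
\[\e K_d(S)\leqslant2^d\,\e\Big\|\sum_{i\in S''}A_i\Big\|,\qquad A_i=\sum_{J\subset S',\,|J|=d-1}(X_iX_J)\otimes(X_iX_J).\]
Given $S'$, the indices outside $S'$ enter $S''$ independently with probability at most $\delta$. The operators $A_i$, $i\notin S'$, act on a common space of dimension at most $N^d$. By the definition of $K_{d-1}$ and by \eqref{bes},
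\[\|A_i\|\leqslant M^2K_{d-1}(S'),\qquad\Big\|\sum_iA_i\Big\|\leqslant M^{2d-2}\binom{|S'|}{d-1}.\]
Put $\mu=p^d/N$ and $\theta=\log(2+\mu^{-1}\log N)$. Then $\delta\,\e\binom{|S'|}{d-1}\leqslant\mu$ and $(e^\theta-1)\mu=\mu+\log N$. Applying \eqref{ch} conditionally on $S'$, we get
\[m_d\leqslant C_d\Big(\mu+(1+m_{d-1})\frac{\log N}\theta\Big).\]
This proves the claim for $d=2$. Let $d\geqslant3$ and assume the claim for $d-1$. If $p^{d-1}\leqslant N^{1-1/(2d)}$, then $\kappa_{d-1}(N,p)\leqslant1+2d$ and we are done. Otherwise $p>N^{1/d}$ and $\mu>N^{1/(2d-2)}$, so
\[\kappa_{d-1}(N,p)\log N\leqslant(\mu/p+2\log N)\log N\leqslant C_d\mu.\]
The claim follows again. Q.e.d.

\medskip
The next lemma is the key to the lower bound. It shows that a set with few representations lies in a small set determined by a few of its elements.

\begin{lemma}\label{cont}
Let $\Gamma=\mathbb F_2^m$ and $n=|\Gamma|$. Let $\alpha\colon\Gamma\to\{0,1,2,\ldots\}$ have sum $a>0$, and put $\rho=a/n$. Let $g,\lambda>0$ and $\Lambda=(1+2\lambda)^g$. Suppose that $\Delta\geqslant\max\{g^2,a^2/n\}$ and
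\begin{equation}\label{cod}
\sum_z\alpha(z)\alpha(z+x)\leqslant\Delta\quad\text{for all }x\ne0.
\end{equation}
Call $B\subset\Gamma$ thin if $\sum_{y\in B}\alpha(z+y)\leqslant g$ for all $z$. There is a map $T\mapsto H(T)$ on subsets of $\Gamma$ such that every thin $B$ has a subset $T$ with
\[B\subset T\cup H(T),\qquad|T|\leqslant\frac{\log\Lambda}{\log(1+\lambda\rho)},\qquad|H(T)|\leqslant12\lambda^2\Delta\Lambda|T|.\]
\end{lemma}

\noindent{\bf Proof.} For a weight $w\colon\Gamma\to[1,\infty)$, write $|w|=\sum_zw(z)$ and
\[W(x)=\sum_z\alpha(z+x)w(z),\qquad V(x)=\frac{W(x)}{\rho|w|},\qquad q(x)=(1-V(x))_+,\]
\[J(x,y)=\frac1{W(y)}\sum_z\alpha(z+x)\alpha(z+y)w(z).\]
Note that $\sum_xV(x)=n$ and $\sum_xJ(x,y)=a$.

{\it Choice of a point.} Every nonempty $U\subset\Gamma$ contains a point $y$ with
\begin{equation}\label{pick}
\sum_{x\in U}q(x)\big(J(x,y)-\rho V(x)\big)\geqslant0.
\end{equation}
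This is trivial if $q=0$ on $U$. Otherwise put $s=\sum_{x\in U}q(x)W(x)>0$. By the Cauchy--Schwarz inequality,
\[\sum_{y\in U}q(y)W(y)\sum_{x\in U}q(x)J(x,y)=\sum_zw(z)\Big(\sum_{x\in U}q(x)\alpha(z+x)\Big)^2\geqslant\frac{s^2}{|w|}=s\rho\sum_{x\in U}q(x)V(x).\]
So the average of the left side of \eqref{pick} with the weights $q(y)W(y)/s$ is non-negative.

{\it The procedure.} Fix an order on $\Gamma$ and a thin set $B$. Start with $U=\Gamma$, $T=H=\varnothing$, and $w\equiv1$, and repeat the following steps.
\begin{enumerate}
\item Move every $x\in U$ with $V(x)<1/2$ from $U$ to $H$. Stop if $U$ is empty.
\item Take the first $y\in U$ that satisfies \eqref{pick}.
\item If $y\in B$, add $y$ to $T$ and multiply each $w(z)$ by $1+\lambda\alpha(z+y)/V(y)$. In either case, then delete $y$ from $U$.
\end{enumerate}
At the end $T\subset B\subset T\cup H$. The run is unchanged when $B$ is replaced by the final set $T$, so $H$ is a function of $T$. For sets $T$ that do not arise in this way, put $H(T)=\varnothing$.

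{\it The size of $T$.} In step 3 we have $V(y)\geqslant1/2$. As $\alpha$ is integer-valued and $B$ is thin, at all times
\[1\leqslant w(z)\leqslant\prod_{y\in T}(1+2\lambda)^{\alpha(z+y)}\leqslant\Lambda.\]
Each update adds $\lambda W(y)/V(y)=\lambda\rho|w|$ to $|w|$. Hence $(1+\lambda\rho)^{|T|}\leqslant\Lambda$.

{\it The size of $H$.} Consider $\Psi=\sum_{x\in U}q(x)^2$, which is initially zero. An update of $w$ changes $V(x)$ by
\[h(x)=\frac{\lambda}{1+\lambda\rho}\big(J(x,y)-\rho V(x)\big).\]
Since $(u-h)_+^2\leqslant u_+^2-2u_+h+h^2$, condition \eqref{pick} shows that $\Psi$ grows by at most
\[\sum_xh(x)^2\leqslant\lambda^2\Big(J(y,y)^2+\sum_{x\ne y}J(x,y)^2+\rho^2\sum_xV(x)^2\Big).\]
Here $J(y,y)\leqslant\max\alpha\leqslant g$, because $y\in B$. For $x\ne y$, \eqref{cod} and $W(y)\geqslant a$ give $J(x,y)\leqslant\Lambda\Delta/a$, so the second term is at most $\Lambda\Delta$. As $V\leqslant\Lambda$, the third term is at most $\Lambda a^2/n$. Thus an update increases $\Psi$ by at most $3\lambda^2\Delta\Lambda$. Deletions do not increase $\Psi$, and each point moved to $H$ decreases it by at least $1/4$. Since $\Psi\geqslant0$, the bound on $|H|$ follows. Q.e.d.

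\medskip
\noindent{\bf Proof of Theorem \ref{low}.} Take $\Gamma=\mathbb F_2^m$ with $2N\leqslant n=|\Gamma|<4N$, and put $L=20d^2$. Given injections $f_1,\ldots,f_L\colon[N]\to\Gamma\setminus\{0\}$, define
\[X_k=(-1)^{\langle f_\ell(k),u\rangle},\qquad(\ell,u)\text{ uniform on }[L]\times\Gamma.\]
These variables are centred and orthonormal. For $A\subset\Gamma$, let $r(A)$ be the largest number of $d$-element subsets of $A$ that have the same sum. If $r$ sets $I$ have the same sum under $f_\ell$, then their products $X_I$ coincide on an event of probability $1/L$. Taking $a_I=1$ on these sets and $a_I=0$ elsewhere gives
\begin{equation}\label{Kr}
K_d(S)\geqslant L^{-1}\max_\ell r(f_\ell(S)).
\end{equation}
For $|S|=p$, we always have $r(f_\ell(S))\geqslant\max\{1,\binom pd/n\}$. This accounts for the first term of $\kappa_d$. It also accounts for the second term unless $N$ is large and
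\begin{equation}\label{range}
N^{1-1/(8d)}\leqslant p^d\leqslant N\log N.
\end{equation}
Assume this from now on, and set
\[\lambda=\frac{N\log N}{p^d},\qquad c=\frac{(2d)^{-d}}{32},\qquad g=\frac{c\log N}{\log(2+\lambda)}.\]
We claim that, for a fixed $S$ of size $p$ and a uniformly chosen injection $f$,
\begin{equation}\label{rare}
\mathbb P\big(r(f(S))\leqslant g\big)\leqslant N^{-p/(10d^2)}.
\end{equation}
Choose $f_1,\ldots,f_L$ independently. By \eqref{rare}, the probability that some $S$ in the range \eqref{range} has $r(f_\ell(S))\leqslant g$ for all $\ell$ is at most $\sum_{p\geqslant2}N^pN^{-2p}<1$. Together with \eqref{Kr}, this proves the theorem. It remains to verify \eqref{rare}.

{\it Reduction to Lemma \ref{cont}.} Fix disjoint sets $S_1,\ldots,S_d\subset S$ of size $b=\lfloor p/d\rfloor\geqslant p/(2d)$. Let $\alpha(z)$ count the representations $z=x_1+\ldots+x_{d-1}$ with $x_j\in f(S_j)$, so that $a=b^{d-1}$. Suppose that $r(f(S))\leqslant g$. Then $f(S_d)$ is thin.

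Moreover, \eqref{cod} holds with $\Delta=p^{d-2}\log^2N$. Indeed, its left side counts pairs of tuples with $\sum_j(x_j+x_j')=x\ne0$. In such a pair, $x_j\ne x_j'$ for some $j$. Fix this $j$ and all $x_i'$ with $i\ne j$. Then $\{x_1,\ldots,x_{d-1},x_j'\}$ is a $d$-element subset of $f(S)$ with a prescribed sum, which leaves at most $2g$ choices. The total is at most $2dgp^{d-2}\leqslant\Delta$. Also $g^2\leqslant\Delta$ and, by \eqref{range}, $a^2/n\leqslant\Delta$.

{\it The parameters.} We have $\Lambda\leqslant(2+\lambda)^{2g}=N^{2c}$ and
\[\lambda\rho\leqslant\frac{\log N}p\leqslant1,\qquad\lambda\rho b=\frac{\lambda b^d}n\geqslant\frac{\log N}{4(2d)^d}.\]
So the sets in Lemma \ref{cont} satisfy $|T|\leqslant4c\log N/(\lambda\rho)\leqslant b/2$. By \eqref{range}, $\lambda\leqslant N^{1/(8d)}\log N$ and $p^{d-1}\leqslant N^{1-1/d}\log N$. Since $2c\leqslant1/(32d)$, for large $N$,
\[|H(T)|\leqslant12N^{1/(4d)+2c}\,p^{d-1}\log^4N\leqslant N^{1-1/(2d)}.\]

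{\it The probability.} Condition on the values of $f$ on $S_1\cup\ldots\cup S_{d-1}$. They determine $\alpha$, and we may assume that \eqref{cod} holds. They then determine the map $H$. If $f(S_d)$ is thin, there is $P\subset S_d$ with $|P|\leqslant b/2$ such that $f(S_d\setminus P)$ lies in the set $H(f(P))$, whose size is at most $N^{1-1/(2d)}$. For fixed $P$, reveal $f$ on $P$ and then on the other points of $S_d$ one at a time. Each value is uniform on at least $n-N\geqslant N$ elements. Hence the probability in \eqref{rare} is at most $2^bN^{-b/(4d)}\leqslant N^{-b/(5d)}$ for large $N$. This gives \eqref{rare}. Q.e.d.

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.} Part $(a)$ follows by substitution in $\kappa_d$. If $p^d\leqslant N^{1-\eps}$ with $0<\eps<1$, then $\kappa_d(N,p)\leqslant2/\eps$, and Theorem \ref{up} gives the lower bound in $(b)$. If $K_d(S)\leqslant K$ in the system of Theorem \ref{low}, then
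\[2+|S|^{-d}N\log N\geqslant N^{c_d/K}.\]
Hence $|S|^d\leqslant N^{1-c_d/(2K)}$ for large $N$. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{hyp}.} $(a)$ Choose $p$ indices one at a time so that $|\e X_iX_jX_kX_l|\leqslant p^{-2}$ for any four distinct chosen indices. By Bessel's inequality, each triple already chosen excludes at most $M^6p^4$ indices. Since $M^6p^7/6+p-1<N$, the choice is always possible. Now take $\varphi_k=p^{-2}$ for $k<p$ and $\varphi_k=0$ otherwise.

$(b)$ Take finite fields $F$ and $F'$ of characteristic $3$ whose sizes $n$ and $Q$ satisfy
\[N^{3/7}\leqslant n<3N^{3/7},\qquad2N/n\leqslant Q<18N/n,\]
with $Q$ a power of $9$. Put $b=\lceil N^{1/7+\eps}/4\rceil$ and $L=\lceil6/\eps\rceil$. Throughout, $N$ is large.

{\it The labels.} Let $S_1,S_2\subset[N]$ be disjoint sets of size $b$. Say that $f\colon[N]\to F$ \emph{links} them if there are four distinct elements $x,x'\in f(S_1)$ and $y,y'\in f(S_2)$ with $x-x'=y-y'$. We show that a uniformly chosen map $f$ fails to link them with probability at most $N^{-\eps b/2}$.

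Put $a=\lfloor n^{1/3-\eps}\rfloor\leqslant b/2$. Reveal the values of $f$ on $S_1$ one at a time, and greedily build a set $A$ of size $a$ whose nonzero differences are all distinct. At each step at most $2a^3$ values are forbidden. So the construction fails with probability at most $2^b(2n^{-3\eps})^{b/2}$.

Given $A$, join distinct $y,y'\in F\setminus A$ if $y-y'\in A-A$. If $f$ does not link $S_1$ and $S_2$, then $B=f(S_2)\setminus A$ spans no edge. For $U\subset F\setminus A$, the number of solutions of $x+y=x'+y'$ with $x,x'\in A$ and $y,y'\in U$ is at least $a^2|U|^2/n$. It equals $a|U|$ plus the sum of the degrees in $U$. So, if $|U|\geqslant2n/a$, some vertex has at least $a^2|U|/(2n)$ neighbours in $U$.

Now run the procedure of \cite{KW}. Start with $U=F\setminus A$ and $T=\varnothing$. While $|U|\geqslant2n/a$, delete the first vertex of largest degree in $U$. If this vertex lies in $B$, add it to $T$ and delete its neighbours too. At the end,
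\[|T|\leqslant1+2na^{-2}\log n\leqslant b/2,\]
and $f(S_2)$ lies in the set $A\cup T\cup U$. This set has at most $3n/a$ elements and is determined by $A$ and $T$. Summing over the positions of $T$ in $S_2$, we see that $B$ spans no edge with probability at most $2^b(3/a)^{b/2}$. The two failure probabilities add up to at most $N^{-\eps b/2}$, as claimed.

There are at most $N^{2b}$ pairs $(S_1,S_2)$. Hence, with probability tending to one, every pair is linked by one of $L$ independent maps $f_1,\ldots,f_L$. By Chernoff's bound, with probability tending to one, all fibres of these maps have at most $Q$ elements. Fix such maps, and choose $h_\ell\colon[N]\to F'$ so that each $(f_\ell,h_\ell)$ is injective.

{\it The system.} Let $\chi$ and $\chi'$ be nontrivial additive characters of $F$ and $F'$, and let $\iota\colon F\to F'$ be an injective additive map. Let $u$, $v$, $\zeta$, and $\ell$ be independent, where $u$, $v$, $\zeta$ are uniform on $F$, $F'$, and the unit circle, and $\ell\in[L]$ has probabilities $\pi_\ell$ proportional to $10^{-\ell}$. Put
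\[Z_k=\chi\big(f_\ell(k)u\big)\,\chi'\big(\iota(f_\ell(k)^2)v^2+h_\ell(k)v\big),\qquad X_k=\sqrt2\,\mathrm{Re}(\zeta Z_k).\]
Given $\ell$, the $Z_k$ are orthonormal. So the $X_k$ are centred, orthonormal, and bounded by $\sqrt2$.

Consider four distinct indices, written $1,2,3,4$, and put $x_k=f_\ell(k)$. Averaging over $\zeta$ shows that $\e(X_1X_2X_3X_4\,|\,\ell)$ is half the sum of $\mathrm{Re}\,\e(Z_1Z_2\bar Z_3\bar Z_4\,|\,\ell)$ and the analogous terms for the other two splittings into pairs. The expectation $\e(Z_1Z_2\bar Z_3\bar Z_4\,|\,\ell)$ has the following values.
\begin{itemize}
\item It is $0$ if $x_1+x_2\ne x_3+x_4$.
\item It is $0$ or $1$ if $\{x_1,x_2\}=\{x_3,x_4\}$ as multisets.
\item Otherwise $x_1^2+x_2^2\ne x_3^2+x_4^2$, and it is a normalised quadratic Gauss sum. As $Q\equiv1\pmod4$, it equals $\pm Q^{-1/2}$ times a cube root of unity.
\end{itemize}
Therefore
\[4\sqrt Q\,\e(X_1X_2X_3X_4\,|\,\ell)=s_\ell+2\sqrt Q\,t_\ell\]
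with integers $|s_\ell|\leqslant6$ and $t_\ell\geqslant0$. If the $x_k$ are distinct, at most one splitting has equal sums. So a quadruple that comes from a link under $f_\ell$ has $s_\ell\ne0$. If all $t_\ell$ vanish, we use that $\sum_\ell10^{L-\ell}s_\ell$ is then a nonzero integer. If not, we use that $2\sqrt Q\pi_L-6\geqslant\pi_L$. In both cases,
\[|\e X_1X_2X_3X_4|\geqslant\frac{\pi_L}{4\sqrt Q}\geqslant c_\eps N^{-2/7}.\]

Finally, take an ordered subsystem of size at least $N^{1/7+\eps}\geqslant3b$. Let $S_1$ and $S_2$ consist of its first $b$ and its last $b$ indices. A quadruple linking them has middle gap at least $b$. By \eqref{phi}, $\varphi_b\geqslant c_\eps N^{-2/7}$, and so $\Phi_1\geqslant b^2\varphi_b/2\geqslant N^\eps$. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{seq}.} $(a)$ Fix $0<\gamma<1/2$. Let $S$ contain each $i\geqslant1$ independently with probability $\delta_i=i^{-1/2-\gamma}$. Almost surely $|S\cap[N]|\asymp N^{1/2-\gamma}$. Since $\gamma$ may be arbitrarily small, it suffices to prove that $\e K_2(S)<\infty$, where $K_2(S)$ is the supremum over finite subsets of $S$.

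Split $S$ at random into $S'$ and $S''$ as before. A pair $i<j$ in $S$ has $i\in S'$ and $j\in S''$ with probability $1/4$. Hence
\[\e K_2(S)\leqslant4\,\e\Big\|\sum_j\xi_jA_j\Big\|,\qquad A_j=\sum_{i\in S',\,i<j}(X_iX_j)\otimes(X_iX_j),\]
where the $\xi_j$ are independent Bernoulli$(\delta_j)$ variables, independent of $S'$. By \eqref{bes}, $\|A_j\|\leqslant M^2$. Take an integer $\beta\geqslant2/\gamma$ and put, for $r\geqslant0$,
\[N_r=2^{\beta^r},\qquad T_r=\sum_{N_r<j\leqslant N_{r+1}}\xi_jA_j,\qquad\mu_r=\Big\|\sum_{j>N_r}\delta_jA_j\Big\|.\]
Summing first over $j$ and using \eqref{bes}, we obtain
\[\e\mu_r\leqslant M^2\sum_i\delta_i\,\delta_{\max\{i,N_r\}}\leqslant CN_r^{-2\gamma}.\]
Apply \eqref{ch} conditionally on $S'$ with $D=N_{r+1}^2$ and $\theta=\theta_r=\gamma\log N_r$. This gives
\[\e\sup_r\|T_r\|\leqslant\frac{2\beta M^2}\gamma+\sum_r\frac{N_r^\gamma\,\e\mu_r+M^2}{\theta_r}<\infty.\]
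Next, $\tr\,T_r\leqslant M^2N_{r+1}^2$, and the $T_r$ are independent given $S'$. So, for $s\geqslant r+2$,
\[\e\,\tr(T_rT_s)\leqslant M^2N_{r+1}^2\,\e\mu_s\leqslant CN_s^{-\gamma}.\]
Let $r$ and $s$ run over indices of one parity. The norm of $\sum_rT_r$ equals that of the block matrix $(T_r^{1/2}T_s^{1/2})_{r,s}$. Bounding the off-diagonal part by its Hilbert--Schmidt norm, we get
\[\Big\|\sum_rT_r\Big\|\leqslant\sup_r\|T_r\|+\Big(\sum_{r\ne s}\tr(T_rT_s)\Big)^{1/2}.\]
The right side has finite expectation, which proves $(a)$.

$(b)$ Place independent copies of the systems from Theorem \ref{low}, with $d=2$ and $N=2^r$, on the blocks of indices $[2^r,2^{r+1})$, $r\geqslant2$. Let $X_1,X_2,X_3$ be further independent symmetric signs. By the proof of Corollary \ref{cor}, an admissible subsequence has $O(2^{r(1/2-\eta)})$ terms in the $r$-th block for some $\eta\in(0,1/2)$. Summing over the blocks gives $j=O(k_j^{1/2-\eta})$. Q.e.d.

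\medskip
\noindent{\bf Proof of Theorem \ref{rm}.} The second term of $\kappa_2(N,p)$ is at most $5$ if $p\leqslant N^{2/5}$, and it is at most $2\log N$ in any case. Thus $\kappa_2(N,p)=o(p)$. By Theorem \ref{up} and Markov's inequality, $K_2(S)=o(p)$ uniformly outside a vanishing fraction of the sets $S$. As $X_k^2=1$, the diagonal of a matrix does not affect the variance of its form. Hence
\[\e|\X_S^\top A\X_S-\tr A|^2\leqslant2K_2(S)\,p\,\|A\|^2=o(p^2)\]
for complex $p\times p$ matrices $A$ of bounded spectral norm. By Theorem 1.1 of Bai and Zhou \cite{BZ}, this condition implies the Marchenko--Pastur law for independent columns with identity covariance. Q.e.d.

\end{document}
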